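\documentclass[10pt,letterpaper]{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\XX}{\mathbb{X}}
\renewcommand{\SS}{\mathbb{S}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ls}{\lesssim}
\newcommand{\gs}{\gtrsim}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\numberwithin{equation}{section}

\title{Learning on rough manifolds: the optimal rate of approximation}
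\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mhaskar and O'Dowd showed that a single kernel sum approximates a density-weighted target function on an unknown, infinitely smooth manifold, provided that the smoothness $\gamma$ of the target is less than $2$.
We determine the best possible uniform rate for this problem, up to a logarithmic factor, on manifolds of any smoothness $k>1$ and for all $0<\gamma\le k$.
The original kernel sum is optimal whenever $\gamma\le\min(k,2k-2)$.
For rougher manifolds a new exponent appears. We attain it by a correction computed from close pairs of data points, and prove a matching lower bound.
We also answer a question of Berenfeld and Hoffmann: even with positive reach, limited regularity of the manifold can slow down density estimation.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many learning problems amount to recovering a function from independent samples $\cD=\{(y_j,z_j)\}_{j=1}^M$ of an unknown distribution $\tau$.
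Under the manifold hypothesis, the inputs $y_j$ lie on an unknown $q$-dimensional manifold $\XX$, which we may place on a sphere $\SS^Q$.
Let $f_0$ be their density on $\XX$, and let $f(y)=\EE_\tau(z|y)$.
Mhaskar and O'Dowd \cite{MO} proposed the approximation
\be\label{eq:Fn}
F_n(\cD;x)=\frac1M\sum_{j=1}^M z_j\Phi_{n,q}(x\cdot y_j),
\ee
where $\Phi_{n,q}$ is a localized polynomial kernel that depends on $\XX$ only through $q$.
Their main theorem bounds the uniform distance between $F_n$ and $ff_0$ by a multiple of $(\log M/M)^{\gamma/(q+2\gamma)}$.
It assumes that $\XX$ is infinitely smooth and that $ff_0$ has smoothness $\gamma<2$.

For other kernels, the exponent $\gamma/(q+2\gamma)$ is known to be attainable on manifolds of class $C^k$ and positive reach when $\gamma\le k-1$ \cite{BH}.
However, a $C^k$ manifold carries functions of every smoothness up to $k$, and its reach may vanish when $k<2$.
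The purpose of this paper is to find the optimal exponent throughout this range. Put
\be\label{eq:kappa}
\alpha=k-1,\qquad \kappa_1=\frac{\gamma}{q+2\gamma},\qquad
\kappa_2=\frac{2+4\alpha/q}{2+q/\gamma+q/(2\alpha)},\qquad \kappa=\min(\kappa_1,\kappa_2).
\ee
Theorems~\ref{theo:oneshot} and~\ref{theo:main} may be summarized as follows.

\begin{theorem}[\textbf{Informal statement}]
Let $k>1$ and $0<\gamma\le k$. Suppose that $\XX$ is of class $C^k$, that $f_0$ is bounded below, and that $f_0$ and $ff_0$ have smoothness $\gamma$.
There is an explicit approximation $\widehat F$ such that, with high probability,
\[
\|\widehat F-ff_0\|_\XX\le c\,(\log M/M)^{\kappa}.
\]
No method attains an exponent larger than $\kappa$.
If $\gamma\le\min(k,2k-2)$, then $\kappa=\kappa_1$ and one may take $\widehat F=F_n$; in this case $f_0$ need only be bounded above.
\end{theorem}

Some comments will place this result in context.
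\begin{enumerate}
\item For $k\ge2$, the unmodified sum \eqref{eq:Fn} is optimal for all $\gamma\le k$. This removes the restriction $\gamma<2$ in \cite{MO} and gains a full derivative over \cite{BH}.
\item The exponent $\kappa_2$ is the main contribution. It measures the cost of not knowing the manifold. Wrinkles too fine to be resolved by the data still contribute to the volume, and therefore change the density.
\item The upper bounds hold in every dimension and codimension. The lower bound holds already for hypersurfaces.
\item Berenfeld and Hoffmann \cite[Sections 1.2 and 3.3]{BH} asked whether the regularity of the manifold really limits density estimation in their model. They proved that it does not for $q=1$. Theorem~\ref{theo:intrinsic} shows that it does when $q>8\alpha$ and the density is smooth enough.
\end{enumerate}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:overview} explains the ideas of the proofs.
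Section~\ref{sec:background} collects the tools.
The theorems are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}.
The appendix contains three elementary constructions.

\section{Related ideas}\label{sec:related}

The closest work besides \cite{MO} is \cite{BH}.
In our notation, it gives the pointwise rate $M^{-s/(q+2s)}$, $s=\min(\gamma,k-1)$, for estimating $f_0$ under a reach condition, together with the lower bound $M^{-\kappa_1}$.
Divol \cite{Divol} obtains optimal rates in Wasserstein distance, also for $k\ge2$ and $\gamma\le k-1$.
On infinitely smooth manifolds, Gaussian kernels yield approximation of arbitrary order \cite{TWCD,LSY}.
Thus it is not new that radial kernels can pass the order $2$.
What Theorem~\ref{theo:oneshot} adds is the range $\gamma\le\min(k,2k-2)$, with no change to the kernel of \cite{MO}.
Boricaud and Buet \cite{BB} prove convergence results on piecewise H\"older sets, beyond the $C^2$ setting.
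We know of no earlier result showing that the regularity of the manifold changes the minimax exponent for estimating the density.

Estimating $f$ alone is a different problem, in which the volume element cancels; see \cite{BL}.
Our lower bounds concern $ff_0$, the quantity in the main theorem of \cite{MO}.

Several of our devices are borrowed.
The use of pairs of points much closer than the typical spacing comes from the estimation of quadratic functionals \cite{BR} and of variance functions \cite{SGWH}; see \cite{AL26,DMRW} for recent developments, including a two-scale construction.
In particular, Shen, Gao, Witten, and Han \cite{SGWH} find a change of exponent of a similar kind. Their lower bound also uses perturbations that isolated observations cannot detect.
Estimation of tangent planes by local fitting is studied in \cite{AamL}.
Changing a metric by rapid oscillations goes back to Nash \cite{Nash}.
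The reduction of estimation to testing two mixtures is Le Cam's method \cite[Chapter 2]{Tsy}.

\section{An overview of the proof}\label{sec:overview}

Near $x$, write $\XX$ as the graph of a function $u$ over the tangent plane.
The distance to $x$ and the volume element both depend on $u$ only through quadratic expressions, and $\nabla u(0)=0$.
They therefore have expansions at $x$ of order $\min(k,2\alpha)$, although $\nabla u$ has smoothness only $\alpha$.
The kernel $\Phi_{n,q}$ removes every nonconstant term of these expansions.

For $k<2$ we use three scales $r\le\epsilon\le h$.
At the spacing $\epsilon$ of the data, tangent planes can be found to within $\epsilon^\alpha$. This leaves an unknown excess volume of relative size $\epsilon^{2\alpha}$.
We estimate it by counting pairs at distance about $r$, before and after projection to the estimated plane.
The two counts nearly cancel. After averaging at scale $h$, the main error terms are, apart from logarithms,
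\[
h^\gamma+(Mh^q)^{-1/2}+r^{2\alpha}+\epsilon^{2\alpha}(M^2h^qr^q)^{-1/2}.
\]
Balancing them gives $\kappa$.

For the lower bound, we wrinkle a hypersurface at scale $r$ by a random deformation of the ambient space.
The two hypotheses use wrinkles of the same amplitude but different frequency.
The deformation has an isotropic gradient, so its mean effect on volume does not depend on the tangent plane. Isolated data points then cannot tell the hypotheses apart.
A close pair does see the slope of a wrinkle, which has size $r^\alpha$.
We hide this slope behind random slopes at all scales between $r$ and $\epsilon$.
On average, a close pair then carries information of order $(r/\epsilon)^{4\alpha}$, which matches the last term above.

\section{Background}\label{sec:background}

We write $\|\cdot\|_A$ for the supremum norm on $A$, $B(x,\varrho)$ for a closed Euclidean ball, and $\vol$ for $q$-dimensional volume.
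The volume of $\SS^q$ is $\omega_q$, with $\omega_0=2$.
A linear subspace and the orthogonal projection onto it share a symbol.

\medskip\noindent\textbf{The constant convention.}
\textit{Constants, including those implied by $\ls$, $\gs$, $\sim$, and $O(\cdot)$, may depend on $q,Q,k,\gamma$, on the class parameters $\iota,\Lambda$ below, and on fixed auxiliary functions. They do not depend on $M,n,\delta$, or the particular member of a class. The value of $c$ may change between occurrences.}

\subsection{Localized kernels}

Fix a smooth function $\mathfrak h$ on $[0,\infty)$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$.
Let $p_{q,\ell}$ be the orthonormal polynomials for the weight $(1-t^2)^{q/2-1}$ on $[-1,1]$, and set
\[
\Phi_{n,q}(t)=\frac{\omega_q}{\omega_{q-1}}\sum_{\ell=0}^n\mathfrak h(\ell/n)p_{q,\ell}(1)p_{q,\ell}(t),
\qquad \phi_n(\varrho)=\Phi_{n,q}(1-\varrho^2/2).
\]
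Thus $\Phi_{n,q}(x\cdot y)=\phi_n(|x-y|)$ on $\SS^Q$.

\begin{proposition}[{\cite[Propositions 4.1 and 4.2]{MO}}]\label{prop:kernel}
The function $x\mapsto\Phi_{n,q}(x\cdot y)$ has Lipschitz constant $O(n^{q+1})$ on $\SS^Q$. For each fixed $S>0$,
\be\label{eq:loc}
|\phi_n(\varrho)|\ls n^q(1+n|\varrho|)^{-S},\qquad |\varrho|\le2 .
\ee
For every polynomial $p$ and every $n\ge\deg p+4$,
\be\label{eq:repro}
\frac{\omega_{q-1}}{2\omega_q}\int_{-2}^2\phi_n(\varrho)p(\varrho)|\varrho|^{q-1}(1-\varrho^2/4)^{q/2-1}d\varrho=p(0).
\ee
\end{proposition}

For even $p$, \eqref{eq:repro} is the reproduction of polynomials on $\SS^q$, written in the variable $\varrho=|x-y|$. For odd $p$ both sides vanish.

\subsection{Smoothness classes}

For real $k>0$, the space $C^k$ consists of the functions whose derivatives of order less than $k$ are bounded, those of order $\lceil k\rceil-1$ being H\"older continuous with exponent $k+1-\lceil k\rceil$.
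On a ball $B\subset\RR^q$, the H\"older--Zygmund norm is
\[
\|G\|_{Z_\gamma}=\|G\|_B+\sup_{v\in B,\ \varrho>0}\ \varrho^{-\gamma}\inf_{\deg p\le\gamma}\|G-p\|_{B\cap B(v,\varrho)}.
\]
We use the following standard facts (cf.\ \cite{Triebel}).
One has $C^\gamma\subset Z_\gamma$, with equality for noninteger $\gamma$.
Multiplication by a smooth function is bounded on $Z_\gamma$. So is composition with a $C^k$ map when $1<k<2$ and $\gamma\le k$.

\subsection{Probabilistic tools}

Let $V_1,\dots,V_M$ be independent, with $|V_j|\le R$ and $\EE V_j^2\le V$.
Bernstein's inequality \cite[Chapter 2]{BLM} states that, with probability at least $1-2e^{-t}$,
\be\label{eq:bern}
\Big|\frac1M\sum_j(V_j-\EE V_j)\Big|\ls\sqrt{Vt/M}+Rt/M .
\ee

For finite measures, let $H^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$, and let $|\nu|$ be the total variation norm.
The Hellinger distance $H$ is a metric, and $H^2(\nu,\nu')\le|\nu-\nu'|$.
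Its square is jointly convex and is additive over partitions of the underlying space.
For probability measures, $H^2$ is subadditive over products, and $|\nu-\nu'|\le2H(\nu,\nu')$.

\section{Function approximation on manifolds}\label{sec:main}

Fix $k>1$, $0<\iota\le1/2$, and $\Lambda\ge1$. We equip manifolds with the measure $\mu^*=\vol/\omega_q$, and take $f_0$ to be the density of $y$ with respect to $\mu^*$.

\begin{definition}\label{def:class}
The class $\mathcal M_k$ consists of the compact $q$-dimensional $C^1$ submanifolds $\XX\subset\SS^Q$ with $\mu^*(\XX)\le\Lambda$ and the following property.
For every $x\in\XX$ there is a map $u_x$ from the ball $B_x=\{|v|\le\iota\}$ of the tangent space $\TT_x$ into $\TT_x^\perp$ such that, with $y_x(v)=x+v+u_x(v)$,
\[
\XX\cap B(x,\iota)\subset y_x(B_x)\subset\XX,\qquad u_x(0)=0,\quad\nabla u_x(0)=0,\quad|\nabla u_x|\le\tfrac1{10},\quad\|u_x\|_{C^k}\le\Lambda.
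\]
We set $\|g\|_{W_\gamma}=\sup_x\|g\circ y_x\|_{Z_\gamma}$.
The class $\mathcal P_{k,\gamma}$ consists of the distributions $\tau$ for which $\XX\in\mathcal M_k$, $|z|\le1$, $f_0\ge1/\Lambda$, $\|f_0\|_{W_\gamma}\le\Lambda$, and $\|ff_0\|_{W_\gamma}\le\Lambda$.
\end{definition}

Every compact $C^k$ submanifold without boundary belongs to $\mathcal M_k$ for suitable $\iota,\Lambda$.
The definition gives $\mu^*(\XX\cap B(x,\varrho))\sim\varrho^q$ for $x\in\XX$ and $\varrho\le2$.
Our first theorem concerns the sum \eqref{eq:Fn}.

\begin{theorem}\label{theo:oneshot}
Let $\XX\in\mathcal M_k$ and $0<\gamma\le\min(k,2k-2)$.
Suppose that $|z|\le\|z\|$, that $f_0$ is bounded, and that $ff_0\in W_\gamma$.
If $n\ge1$, $0<\delta<1/2$, and $M\ge n^{q+2\gamma}\log(n/\delta)$, then with probability at least $1-\delta$,
\[
\|F_n(\cD;\circ)-ff_0\|_\XX\ls\frac{\sqrt{\|f_0\|_\XX}\,\|z\|+\|ff_0\|_{W_\gamma}}{n^\gamma}.
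\]
\end{theorem}

\begin{rem}
Theorem 5.1 of \cite{MO} is the case of a $C^\infty$ manifold and $\gamma<2$.
The smoothness class used there is defined by approximation with spherical polynomials and is contained in ours.
Indeed, by Bernstein's inequality for derivatives, the approximants of degree $n$ have derivatives of order $j>\gamma$ of size $O(n^{j-\gamma})$. Their Taylor polynomials then serve on balls of radius $1/n$.

There is one correction. The normalization $\mu^*(\XX)=1$ in \cite{MO} has to be replaced by $\mu^*=\vol/\omega_q$.
Otherwise, as Theorem~\ref{theo:integral} shows, the limit of $F_n$ carries the extra factor $\omega_q/\vol(\XX)$.
This factor cancels in the quotients used for the experiments in \cite{MO}.\qed
\end{rem}

Our main theorem covers the whole range $\gamma\le k$.

\begin{theorem}\label{theo:main}
Let $k>1$, $0<\gamma\le k$, and let $\kappa$ be as in \eqref{eq:kappa}.

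{\rm(a)} For $M\ge2$ and $0<\delta<1/2$ there is an approximation $\widehat F$, computed from $\cD$, $\delta$, and the parameters of the class, such that for every $\tau\in\mathcal P_{k,\gamma}$, with probability at least $1-\delta$,
\[
\|\widehat F-ff_0\|_\XX\ls\Big(\frac{\log(M/\delta)}M\Big)^\kappa .
\]

{\rm(b)} Let $Q\ge q+1$, let $\iota$ be small enough, and let $\Lambda$ be large enough.
For all large $M$ and every estimator $\widehat F$ there is $\tau\in\mathcal P_{k,\gamma}$, with $z\equiv1$, such that with probability at least $1/3$,
\[
\|\widehat F-ff_0\|_\XX\gs M^{-\kappa}/\log M .
\]
\end{theorem}

To compare the two exponents, let $\kappa_0=2\alpha(q+4\alpha)/q^2$. Then $\kappa_2$ is the mediant of the fractions
\be\label{eq:mediant}
\kappa_1=\frac1{2+q/\gamma}\qquad\text{and}\qquad\kappa_0=\frac{1+4\alpha/q}{q/(2\alpha)},
\ee
so it lies between them. This gives the following consequence.

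\begin{corollary}
In the setting of Theorem~\ref{theo:main}(b), the classical exponent $\gamma/(q+2\gamma)$ is attainable on $\mathcal P_{k,\gamma}$ if and only if
$2\alpha(q+4\alpha)(q+2\gamma)\ge\gamma q^2$.
The same criterion holds for estimating the density $f_0$.
\end{corollary}

\begin{example}
Let $q=10$, $k=5/4$, and $\gamma=1$. The classical exponent is $1/12\approx0.083$.
Theorem~\ref{theo:oneshot}, applied with smoothness $1/2$, gives $1/22\approx0.045$.
The optimal exponent is $\kappa_2=21/320\approx0.066$.\qed
\end{example}

Finally, we turn to the model of \cite{BH}, in which smoothness is measured through the exponential map and may exceed $k$.
Let $\Sigma_{k,\gamma}$ be the class of laws on smooth closed $q$-dimensional submanifolds of $\RR^Q$ that satisfy the following conditions.
The manifold contains $0$ and has reach at least $1/\Lambda$.
The density $f_0$ with respect to $\vol$ takes values in $[1/\Lambda,\Lambda]$.
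For every point $x$, we have $\|\exp_x\|_{C^k}\le\Lambda$ and $\|f_0\circ\exp_x\|_{C^\gamma}\le\Lambda$ within the injectivity radius.

\begin{theorem}\label{theo:intrinsic}
Let $k\ge2$, $\gamma\ge\max(k+1,2\alpha)$, and $Q\ge2q+2\cdot4^q$, and let $\Lambda$ be large enough.
For all large $M$, every estimator of $f_0(0)$ has, for some law in $\Sigma_{k,\gamma}$ and with probability at least $1/3$, an error
\[
\gs M^{-\kappa_3},\qquad\kappa_3=\frac2{q/\gamma+q/(2\alpha)}.
\]
In particular, the rate $M^{-\kappa_1}$ is unattainable on $\Sigma_{k,\gamma}$ if $\gamma(q-8\alpha)>2\alpha q$.
\end{theorem}

\section{Proofs}\label{sec:proofs}

In Sections~\ref{sec:integral}--\ref{sec:pairs}, $dv$ denotes Lebesgue measure on a $q$-plane divided by $\omega_q$.
On the graph of a map $u$ we then have $d\mu^*=J\,dv$, where $J=\det(I+\nabla u^T\nabla u)^{1/2}$.

\subsection{Integral reconstruction operator}\label{sec:integral}

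Let $\sigma_n(g)(x)=\int_\XX\Phi_{n,q}(x\cdot y)g(y)\,d\mu^*(y)$ and $\beta=\min(k,2\alpha)$.

\begin{theorem}\label{theo:integral}
If $\XX\in\mathcal M_k$ and $0<\gamma\le\beta$, then $\|\sigma_n(g)-g\|_\XX\ls n^{-\gamma}\|g\|_{W_\gamma}$.
\end{theorem}

The proof rests on an estimate for the moments of the kernel.

\begin{lemma}\label{lem:moments}
Let $p$ be a homogeneous polynomial of degree $d\le\gamma$ on $\TT_x$, bounded by $1$ on the unit sphere. Then
\[
\int_{B_x}\phi_n(|y_x(v)-x|)\,p(v)J(v)\,dv=p(0)+O(n^{-d-\beta}).
\]
\end{lemma}

\begin{proof}
We may assume that $n$ is large.
Call a function of $t$ \emph{regular} if it is bounded above and below by positive constants and equals $1+t\pi(t)+O(|t|^\beta)$, where $\pi$ is a polynomial of bounded degree with bounded coefficients.
By Taylor's formula, products and real powers of regular functions are regular. So is $b(ta(t))$ when $a$ and $b$ are regular.
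If $\varrho=ta(t)$ is increasing and $a$ is regular, then $t/\varrho$ is a regular function of $\varrho$.
To see this, apply the local analytic inverse of $t+t^2\pi(t)$ to the relation $t+t^2\pi(t)=\varrho+O(|\varrho|^{1+\beta})$.

Fix a unit vector $e\in\TT_x$ and write $u=u_x$.
Each entry of $\nabla u(te)$ and of $u(te)/t$ has the form $t\pi(t)+O(|t|^{\alpha})$.
A product of two such entries has the form $t^2\pi(t)+O(|t|^{1+\alpha}+|t|^{2\alpha})$.
Put $\varrho(t)=\operatorname{sign}(t)|y_x(te)-x|$. It follows that
\[
J(te),\qquad\frac{\varrho(t)}t=\Big(1+\Big|\frac{u(te)}t\Big|^2\Big)^{1/2},\qquad
\varrho'(t)=\frac t{\varrho(t)}\Big(1+\frac{u(te)}t\cdot\partial_eu(te)\Big)
\]
are regular on $[-\iota,\iota]$. Changing variables, we obtain
\[
\int_{-\iota}^\iota\phi_n(\varrho(t))\,t^dJ(te)|t|^{q-1}dt
=\int_{\varrho(-\iota)}^{\varrho(\iota)}\phi_n(\varrho)\,\varrho^d\,b(\varrho)\,|\varrho|^{q-1}(1-\varrho^2/4)^{q/2-1}d\varrho
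\]
with $b$ regular.
By \eqref{eq:loc}, replacing $b$ by its polynomial part and extending the integral to $[-2,2]$ costs $O(n^{-d-\beta})$.
Now apply \eqref{eq:repro}, multiply by $p(e)\omega_{q-1}/(2\omega_q)$, and average over $e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:integral}]
Let $\|g\|_{W_\gamma}=1$, $x\in\XX$, and $G=g\circ y_x$. We may assume $n\ge1/\iota$.
By \eqref{eq:loc}, the part of $\XX$ outside $y_x(B_x)$ contributes $O(n^{-\gamma})$.
Choose polynomials $p_j$ of degree at most $\gamma$ with $|G-p_j|\ls(2^j/n)^\gamma$ on $B_x\cap B(0,2^j/n)$.
For $2^j/n\le\iota$, the difference $p_{j+1}-p_j$ is $O((2^j/n)^\gamma)$ on this ball, and hence $O(|v|^\gamma)$ outside it. Summation gives
\[
|G(v)-p_0(v)|\ls n^{-\gamma}(1+n|v|)^{\gamma+1},\qquad v\in B_x.
\]
By \eqref{eq:loc}, replacing $G$ by $p_0$ therefore costs $O(n^{-\gamma})$.
Since $p_0$ is bounded on $B(0,1/n)$, its homogeneous part of degree $d$ is $O(n^d)$ on the unit sphere.
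Lemma~\ref{lem:moments} yields $\sigma_n(g)(x)=p_0(0)+O(n^{-\gamma}+n^{-\beta})=g(x)+O(n^{-\gamma})$.
\end{proof}

\subsection{Discretization}

\begin{proof}[Proof of Theorem~\ref{theo:oneshot}]
This step follows \cite{MO}.
For $x\in\XX$, the summands in \eqref{eq:Fn} have mean $\sigma_n(ff_0)(x)$.
By \eqref{eq:loc}, they are $O(n^q\|z\|)$ and have second moment $O(n^q\|z\|^2\|f_0\|_\XX)$.
Apply \eqref{eq:bern} with $t=c\log(n/\delta)$ at each point of an $n^{-q-1-\gamma}$-net of $\XX$ having $O(n^c)$ points.
Since $\|f_0\|_\XX\ge1/\Lambda$, with probability at least $1-\delta$ we have
\[
|F_n-\sigma_n(ff_0)|\ls\|z\|\sqrt{\|f_0\|_\XX}\,n^{-\gamma}
\]
on the net. The Lipschitz bound in Proposition~\ref{prop:kernel} extends this to $\XX$, and Theorem~\ref{theo:integral} finishes the proof.
\end{proof}

\subsection{Correction by close pairs}\label{sec:pairs}

We now prove Theorem~\ref{theo:main}(a). Put $g=ff_0$ and $m=M/\log(M/\delta)$.
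We may assume that $m$ is large, since otherwise $\widehat F=0$ suffices.
If $\gamma\le2\alpha$, then $\kappa_1<\gamma/q<\kappa_0$, so $\kappa=\kappa_1$. In this case Theorem~\ref{theo:oneshot} applies with $n=\lfloor m^{1/(q+2\gamma)}\rfloor$.

Assume from now on that $2\alpha<\gamma\le k$, which forces $k<2$. With a large constant $c_0$, set
\[
\Delta=m^{-\kappa},\qquad h=\Delta^{1/\gamma},\qquad\epsilon=c_0m^{-1/q},\qquad r=\min(\epsilon,\Delta^{1/(2\alpha)}).
\]
Then
\be\label{eq:scales}
mh^q\ge\Delta^{-2},\qquad m^2h^qr^q\gs\max(1,\epsilon^{4\alpha}\Delta^{-2}),\qquad\epsilon^{4\alpha}\ls\Delta.
\ee
The first inequality is $\kappa\le\kappa_1$, and it shows that $h/\epsilon$ is large.
The second follows from the first if $r=\epsilon$. Otherwise it follows from $\kappa\le\kappa_2$ and $\Delta<\epsilon^{2\alpha}$.
The third holds because $\kappa_2<4\alpha/q$.

Fix a smooth radial function $K\ge0$ on $\RR^{Q+1}$, supported in the unit ball, with $\int K\,dv=1$ over $q$-dimensional subspaces. Let $K_\varrho=\varrho^{-q}K(\cdot/\varrho)$.
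Take four disjoint parts $\cD_1,\dots,\cD_4$ of $\cD$, each of size $\lfloor M/4\rfloor$, and let $\mathsf A_j$ denote the average over $\cD_j$.
The approximation is built as follows.

\begin{enumerate}
\item Let $\cC$ be a maximal $\epsilon$-separated set of inputs of $\cD_1$.
For $a\in\cC$, let $P_a$ be a $q$-dimensional subspace minimizing $\max|P_a^\perp(y-a)|$, the maximum being over the inputs of $\cD_1$ in $B(a,\epsilon)$. Put
\[
K^a_\varrho(w)=K_\varrho(P_aw)\mathbf 1_{\{|w|\le2\varrho\}},\qquad D_a(y,y')=K_r^a(y'-y)-K_r(y'-y).
\]
\item For $b\in\cC$, let $\cC_b=\cC\cap B(b,h)$.
Given numbers $\theta=(\theta_a)_{a\in\cC}$, fit an affine function to the pairs $(P_b(a-b),\theta_a)$, $a\in\cC_b$, by least squares.
Let $\mathcal L\theta(x)$ be its value at $P_b(x-b)$, where $b$ is the point of $\cC$ nearest to $x$.
\item Let $\tilde f_0$ be $\mathcal L\theta$ for $\theta_a=\mathsf A_2K_\epsilon^a(y-a)$, clipped to $[1/\Lambda,\Lambda]$.
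\item With $(y,z)$ running over $\cD_3$ and $y'$ over the inputs of $\cD_4$, define
\be\label{eq:estimator}
\hat g_a=\mathsf A_3\Big[zK_\epsilon^a(y-a)\Big(1-\mathsf A_4\frac{D_a(y,y')}{\tilde f_0(y')}\Big)\Big],\qquad\widehat F=\mathcal L\hat g .
\ee
\end{enumerate}

Below we discard $O(M)$ events, each of probability at most $2(\delta/M)^c$ with $c$ as large as we please. Their union has probability at most $\delta$.
With this choice, the right side of \eqref{eq:bern} is $O(\sqrt{V/m}+R/m)$.

Cover $\XX$ by $O(\epsilon^{-q})$ balls of radius $\epsilon/20$ centered on $\XX$. Each has probability $\sim\epsilon^q$. For large $c_0$ we may therefore assume that
\be\label{eq:design}
\text{the inputs of $\cD_1$ are $\epsilon/10$-dense in $\XX$,}\qquad
\mathsf A_4\mathbf 1_{B(x,\varrho)}\ls\varrho^q\quad(x\in\XX,\ \varrho\ge\epsilon).
\ee

\begin{lemma}\label{lem:planes}
{\rm(a)} In a neighborhood of fixed size of $a\in\cC$, the manifold is a graph $y(v)=a+v+u(v)$ over $P_a$, with $|\nabla u(v)|\ls\epsilon^\alpha+|v|^\alpha$. The functions $g\circ y$ and $f_0\circ y$ are bounded in $Z_\gamma$.

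{\rm(b)} Let $\varphi_b(a)=(1,P_b(a-b)/h)$. Then $|\cC_b|\sim(h/\epsilon)^q$, and for every $\theta$,
\be\label{eq:fit}
\|\mathcal L\theta-g\|_\XX\ls h^\gamma+\max_{b\in\cC}\Big|\frac1{|\cC_b|}\sum_{a\in\cC_b}\varphi_b(a)(\theta_a-g(a))\Big|.
\ee
The same holds with $f_0$ in place of $g$.
\end{lemma}

\begin{proof}
Comparison with $\TT_a$ shows that the minimum defining $P_a$ is $O(\epsilon^k)$.
For a unit vector $e\in\TT_a$, \eqref{eq:design} provides an input $y_a(v)\in B(a,\epsilon)$ with $|v-\epsilon e/2|\le\epsilon/10$.
Since $|u_a(v)|\ls\epsilon^k$, we get $|P_a^\perp v|\ls\epsilon^k$.
Hence $\vartheta=\|P_a^\perp\TT_a\|=\|P_a-\TT_a\|$ satisfies $\vartheta\epsilon/2\le c\epsilon^k+\vartheta\epsilon/10$, so $\vartheta\ls\epsilon^\alpha$.
Part (a) follows by applying the inverse function theorem to $v\mapsto P_a(y_a(v)-a)$.

The set $\cC$ is $\epsilon$-separated and $2\epsilon$-dense, which gives the size of $\cC_b$.
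The points $P_b(a-b)/h$ are $O(\epsilon/h)$-dense in the ball of radius $1/2$.
An affine function with unit coefficient vector has modulus $\gs1$ on a sub-ball of fixed radius, and thus at a fixed proportion of these points.
Therefore $|\cC_b|^{-1}\sum_a\varphi_b(a)\varphi_b(a)^T$ has a bounded inverse.
By (a), $g$ is within $O(h^\gamma)$ of an affine function of $P_b(y-b)$ on $\XX\cap B(b,h)$. The fit reproduces this affine function, and \eqref{eq:fit} follows.
\end{proof}

The next lemma shows that the correction in \eqref{eq:estimator} removes the excess volume.

\begin{lemma}\label{lem:bias}
For $a\in\cC$,
\[
|\EE(\hat g_a|\cD_1,\cD_2)-g(a)|\ls\epsilon^\gamma+r^{2\alpha}+\epsilon^{4\alpha}+\epsilon^{2\alpha}\|\tilde f_0-f_0\|_\XX .
\]
\end{lemma}

\begin{proof}
Use the graph over $P_a$, and write $J=1+j$. On $|v|\le4\epsilon$ we have $|j|\ls\epsilon^{2\alpha}$.
For $y,y'$ in this part of the graph, $|y-y'|=(1+O(\epsilon^{2\alpha}))|P_a(y-y')|$.
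Thus the indicators in $K^a_\epsilon$ and $K_r^a$ only exclude other parts of $\XX$, and
\be\label{eq:D}
|D_a(y,y')|\ls\epsilon^{2\alpha}r^{-q}\mathbf 1_{\{|y-y'|\le2r\}},\qquad y\in\XX\cap B(a,2\epsilon),\ y'\in\XX.
\ee
Replacing $\tilde f_0$ by $f_0$ therefore changes the expectation by $O(\epsilon^{2\alpha}\|\tilde f_0-f_0\|_\XX)$.

The same comparison over the true tangent plane at $y$, where the slope is $O(r^\alpha)$, gives $\int K_r(y'-y)d\mu^*(y')=1+O(r^{2\alpha})$. Hence
\[
\int D_a(y(v),y')\,d\mu^*(y')=(K_r*j)(v)+O(r^{2\alpha}).
\]
Let $G(v)=K_\epsilon(v)g(y(v))$. Up to the errors just found, the expectation equals
\[
\int G\,(1+j)(1-K_r*j)\,dv=\int G\,dv+\int j\,(G-K_r*G)\,dv+O(\epsilon^{4\alpha}).
\]
Since $K$ reproduces affine functions and $\gamma<2$, the first integral on the right is $g(a)+O(\epsilon^\gamma)$.
The function $\epsilon^qG(\epsilon\,\cdot)$ is bounded in $Z_\gamma$ and supported in the unit ball, so $\int|G-K_r*G|\,dv\ls(r/\epsilon)^\gamma$.
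The second integral is therefore $O(\epsilon^{2\alpha}(r/\epsilon)^\gamma)$, which is $O(r^{2\alpha})$ because $\gamma>2\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}(a)]
Condition on $\cD_1$. For $b\in\cC$, let
\[
L_b(y)=\frac1{|\cC_b|}\sum_{a\in\cC_b}\varphi_b(a)K^a_\epsilon(y-a).
\]
The balls $B(a,2\epsilon)$ have bounded overlap, so $|L_b|\ls h^{-q}\mathbf 1_{B(b,2h)}$.
By \eqref{eq:bern} and \eqref{eq:scales}, both $\mathsf A_2L_b$ and $\mathsf A_3(zL_b)$ are within $O((mh^q)^{-1/2})=O(\Delta)$ of their means.
Also $\EE K^a_\epsilon(y-a)=f_0(a)+O(\epsilon^{2\alpha})$.
Thus \eqref{eq:fit} gives $\|\tilde f_0-f_0\|_\XX\ls\Delta+\epsilon^{2\alpha}$, and the bound in Lemma~\ref{lem:bias} is $O(\Delta)$.

Condition also on $\cD_2$. By \eqref{eq:fit}, it remains to bound the deviation of $\mathsf A_3\mathsf A_4(zR_b)$ from its mean, where
\[
R_b(y,y')=\frac1{|\cC_b|}\sum_{a\in\cC_b}\varphi_b(a)K^a_\epsilon(y-a)\frac{D_a(y,y')}{\tilde f_0(y')}.
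\]
By \eqref{eq:D}, $|R_b|\ls\Gamma:=\epsilon^{2\alpha}(hr)^{-q}$, and $R_b$ vanishes unless $|y-y'|\le2r$ and $|y'-b|\le2h$.
Given $\cD_4$, \eqref{eq:design} shows that $z\mathsf A_4R_b(y,\cdot)$ is $O(\Gamma/m)$ and has first absolute moment $O(\Gamma h^qr^q)$.
By \eqref{eq:bern} and \eqref{eq:scales}, its average over $\cD_3$ differs from its conditional mean by
\[
\ls\frac{\Gamma(hr)^{q/2}}m+\frac\Gamma{m^2}
=\epsilon^{2\alpha}\big((m^2h^qr^q)^{-1/2}+(m^2h^qr^q)^{-1}\big)\ls\Delta.
\]
This conditional mean is the average over $\cD_4$ of $\int zR_b(y,y')\,d\tau(y,z)$.
The latter function of $y'$ is bounded by $ch^{-q}\mathbf 1_{B(b,2h)}$, so its average is within $O(\Delta)$ of its mean, as for $L_b$.
\end{proof}

\subsection{The lower bound}\label{sec:lower}

If $\kappa=\kappa_1$, Theorem~\ref{theo:main}(b) is classical.
On $\XX=\SS^q$, compare the density $1$ with its perturbation by a mean-zero bump of width $h=M^{-1/(q+2\gamma)}$ and height $ch^\gamma$.
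The laws of the two samples satisfy $H^2\ls c^2Mh^{q+2\gamma}=c^2$. For small $c$, no test has both error probabilities below $1/3$.

Assume then that $\kappa_2<\kappa_1$. By \eqref{eq:mediant}, $2\alpha/q<\kappa_2<\kappa_1<\min(1/2,\gamma/q)$.
Hence $q>4\alpha$ and $\gamma>2\alpha$, and so $\alpha<1$. In this subsection, $M$ is large and
\[
\epsilon=M^{-1/q},\qquad r=M^{-\kappa_2/(2\alpha)},\qquad\rho=r/\epsilon,\qquad\sigma=r^\alpha/\sqrt{\log M},\qquad h=\sigma^{2/\gamma}.
\]
The inequalities above, the bound $\kappa_2<4\alpha/q$, and the definition of $\kappa_2$ give
\be\label{eq:lscales}
\epsilon\le\rho\to0,\qquad h/\epsilon\to\infty,\qquad(h/\epsilon)^q\rho^{q+4\alpha}=(\log M)^{-q/\gamma}.
\ee

We work in $\RR^D$, $D=q+1$, and pass to the sphere at the end.
Points are written $y=(t,y_D)$ with $t\in\RR^q$. Distances in $t$ are measured in the maximum norm, and $\square(a,s)=a+[-s,s]^q$.
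The \emph{column} over a set $S\subset[-1/2,1/2]^q$ is $S\times[-1/2,1/2]$.
Fix a smooth, closed, connected hypersurface $\XX_0$ with $\XX_0\cap[-1,1]^D=[-1,1]^q\times\{0\}$.

\medskip\noindent\textbf{The random slopes.}
Fix $\chi\in C_c^\infty((-3,3)^q)$ equal to $1$ on $[-2,2]^q$. Put $\chi_0=\chi$ and $\chi_i(t)=t_i\chi(t)$ for $1\le i\le q$.
Fix $0\le\psi\in C_c^\infty((-1,1))$ with $\int\psi^4=1$. Let
\[
U(t)=\sum_{s}\ \sum_{b\in s\ZZ^q\cap[-1/2,1/2]^q}\ \sum_{i=0}^q\xi_{s,b,i}\,s^k\chi_i\Big(\frac{t-b}s\Big),
\]
where $s$ runs over the numbers $\epsilon,\epsilon/2,\epsilon/4,\dots$ that are at least $r$, and the $\xi$'s are independent with density $\psi^4$.
Since $0<\alpha<1$, summing geometric series gives
\be\label{eq:U}
|U|\ls\epsilon^k,\qquad|\nabla U|\ls\epsilon^\alpha,\qquad|\nabla^2U|\ls r^{\alpha-1},\qquad\|U\|_{C^k}\ls1.
\ee
Let $\XX_U$ be $\XX_0$ with its flat piece replaced by the graph of $U$.

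\medskip\noindent\textbf{The wrinkles.}
Call a smooth map $\Xi=(\Xi_l)$ from $\RR^D$ to the unit sphere of $\RR^{2D+3}$ \emph{admissible} if $|\nabla^j\Xi|\ls r^{-j}$ for $j=1,2$.
With the functions $e_I$ of Lemma~\ref{lem:frame} on $\RR^D$, put
\[
w(y)=\sigma r\sum_{I,l}\zeta_{I,l}\,e_I(y/r)\,\Xi_l(y),\qquad T(y)=y+w(y).
\]
The $\zeta$'s are standard Gaussian vectors in $\RR^D$, independent of each other and of the $\xi$'s. Each is truncated, that is, replaced by $0$ if its norm exceeds $10\sqrt{\log M}$. Then
\be\label{eq:w}
|\nabla^jw|\ls r^{k-j},\qquad j=0,1,2,
\ee
so $T$ is a diffeomorphism which moves points by less than $r$.

Before truncation, Lemma~\ref{lem:frame} and $|\Xi|=1$ show that $w(y)\sim N(0,\sigma^2r^2I)$ is independent of $\nabla w(y)$.
The rows of $\nabla w(y)$ are then independent centered Gaussian vectors with covariance
\be\label{eq:cov}
\sigma^2\big(c_*I+r^2\nabla\Xi(y)^T\nabla\Xi(y)\big).
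\ee
For a $q$-plane $P$, let $J(y,P)$ be the factor by which $\nabla T(y)$ multiplies volume on $P$.
Let $A(y,P)$ be its expectation before truncation. By Taylor's formula, $A=1+O(\sigma^2)$.

Define a random measure $\nu$ on $\XX=T(\XX_U)$ by
\be\label{eq:nu}
\int\varphi\,d\nu=\int_{\XX_U}\varphi(Ty)\frac{J(y,\TT_y\XX_U)}{A(y,\TT_y\XX_U)}\,d\vol(y).
\ee
Its density with respect to $\vol$ at $Ty$ is $1/A(y,\TT_y\XX_U)$.
Let $\mathsf P_\Xi$ be the law of the Poisson process with intensity $M\nu$, averaged over $\xi$ and $\zeta$.
We record three properties.

\begin{itemize}
\item[(P1)] Within a column, $\XX$ is a graph of height $O(\epsilon^k)$ and slope $O(\epsilon^\alpha)$. Hence the projection of $\nu$ to the variable $t$ has density $1+O(\epsilon^{2\alpha})$.
\item[(P2)] The restriction of $\nu$ to a column depends only on $U,w,\Xi$ within distance $r$ of it. Hence there is $c_1$ such that, given $\xi$, the restrictions to columns at mutual distances greater than $c_1r$ depend on disjoint sets of $\zeta$'s.
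\item[(P3)] For $|\varphi|\le1$ and all $y,P$, we have $\EE[\varphi(Ty)J(y,P)/A(y,P)]=\EE\varphi(y+\sigma rZ)+O(M^{-10})$, where $Z$ is standard Gaussian. The main term does not depend on $\Xi$.
\end{itemize}
Property (P3) is exact before truncation, by independence.
Truncation changes $(w(y),\nabla w(y))$ with probability $O(M^{-25})$, and the Cauchy--Schwarz inequality bounds the resulting error.

\begin{lemma}\label{lem:key}
Let $\mathcal N\subset[-2h,2h]^q$ be $12\epsilon$-separated.
If $\Xi,\Xi^\sharp$ are admissible and agree outside $\bigcup_{a\in\mathcal N}\square(a,\epsilon)\times[-h,h]$, then
$H^2(\mathsf P_\Xi,\mathsf P_{\Xi^\sharp})\ls|\mathcal N|\,\rho^{q+4\alpha}$.
\end{lemma}

\begin{proof}
Call a coefficient $\xi$ \emph{private} to $a\in\mathcal N$ if its bump is supported in $\square(a,5\epsilon)$.
Call $\zeta_{I,l}$ private to $a$ if $e_I(\cdot/r)$ is supported in $\square(a,5\epsilon)\times[-1/4,1/4]$.
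By convexity of $H^2$, we may fix all coefficients that are not private to any $a$.
The restrictions of the process to the columns over the cubes $\square(a,6\epsilon)$ and to the rest of $\RR^D$ are then independent.
On the rest, the two laws agree. It suffices to prove the bound $H^2\ls\rho^{q+4\alpha}$ for one column.

Let $\nu,\nu^\sharp$ now denote the restrictions to that column, and let $\EE$ average over its private coefficients.
With the points listed in random order, the first law is
\[
\sum_{N\ge0}\frac{M^N}{N!}\,\EE\big[e^{-M|\nu|}\nu^{\otimes N}\big],
\]
and similarly for the second. Call a quantity \emph{negligible} if it is $O(\rho^{q+4\alpha})$.
Since $q>4\alpha$ and $\rho\ge\epsilon$, the quantities $\rho^{2q}$, $\rho^q\epsilon^{4\alpha}$, and $M^{-2}$ are negligible.

\medskip\noindent\emph{Step 1: the total mass.}
Let $\bar\nu=\EE(\nu|\xi)$ and $\bar\nu^\sharp=\EE(\nu^\sharp|\xi)$.
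The two integrands in \eqref{eq:nu} differ only at points of $\square(a,\epsilon)\times[-h,h]$. There all the relevant $\zeta$'s are private, so (P3) gives
\be\label{eq:means}
|\bar\nu-\bar\nu^\sharp|\ls M^{-10}.
\ee
Divide $\square(a,6\epsilon)$ into $O(\rho^{-q})$ cubes of side $\sim r$.
By (P1), each contributes to $M|\nu|$ a constant plus $O(\rho^q\epsilon^{2\alpha})$.
By (P2), the variance of $M|\nu|$ given $\xi$ is $O(\rho^q\epsilon^{4\alpha})$, and likewise for $\nu^\sharp$. Put
\[
E=e^{-M|\bar\nu|}=e^{-12^q}(1+O(\epsilon^{2\alpha})).
\]
By convexity, replacing $e^{-M|\nu|}$ by $E$ changes the first law, in $H^2$, by at most
$\EE[e^{M|\nu|}(e^{-M|\nu|/2}-E^{1/2})^2]$, which is negligible.
By \eqref{eq:means}, the same $E$ serves for the second law. We make both replacements.

\medskip\noindent\emph{Step 2: reduction to one close pair.}
Call two points \emph{close} if their $t$-coordinates are within $c_1r$.
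By (P1), the configurations with two or more close pairs, disjoint or not, have mass $O(\rho^{2q})$ and may be discarded.
On configurations without a close pair, (P2) gives $\EE(\nu^{\otimes N}|\xi)=\bar\nu^{\otimes N}$. Their contribution is negligible by \eqref{eq:means}.

Consider configurations in which the first two points $y,y'$ form the only close pair.
Up to a negligible error from \eqref{eq:means}, the two measures on this set are
\be\label{eq:onepair}
\frac{M^N}{N!}\,\EE\big[E\,(\nu\otimes\nu)\otimes\bar\nu^{\otimes(N-2)}\big],\qquad
\frac{M^N}{N!}\,\EE\big[E\,(\nu^\sharp\otimes\nu^\sharp)\otimes\bar\nu^{\otimes(N-2)}\big].
\ee
They agree unless the $t$-coordinate of $y$ lies in $\square(a,2\epsilon)$, so assume that it does.
Let $d$ be the minimum of $\epsilon$ and the $t$-distances from $y$ to the remaining $N-2$ points.
The configurations with $d\le20(c_1+1)r$ have mass $O(\rho^{2q})$ and may be discarded.
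For each of the others, choose the scale $s$ with $d/20<s\le d/10$, a point $b\in s\ZZ^q$ with $t\in\square(b,s/2)$, and an index $i$ maximizing $|t_i-t_i'|$.

The configurations with given $(s,b,i)$ lie in a product $\mathcal A\times\mathcal B$.
Here $\mathcal A$ is the set of close pairs with $t\in\square(b,s/2)$ and maximizing index $i$.
The set $\mathcal B$ requires all remaining points to be at $t$-distance at least $9s$ from $b$ and, if $s\le\epsilon/20$, at least one of them to be within $21s$.
By (P1), $(M\bar\nu)^{\otimes(N-2)}(\mathcal B)\le c^N(s/\epsilon)^q$.

The coefficients $\xi_0=\xi_{s,b,0}$ and $\xi_1=\xi_{s,b,i}$ are private. By (P2), they do not affect $\bar\nu^{\otimes(N-2)}$ on $\mathcal B$.
Fix all other $\xi$'s. Let $\pi,\pi^\sharp$ be the restrictions to $\mathcal A$ of the averages of $E\,\nu\otimes\nu$ and $E\,\nu^\sharp\otimes\nu^\sharp$ over $\xi_0,\xi_1$ and the private $\zeta$'s.
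In Step 3 we show that
\be\label{eq:pair}
H^2(\pi,\pi^\sharp)\ls s^qr^q(r/s)^{4\alpha}.
\ee
Granting this, apply convexity to \eqref{eq:onepair}.
There are $\binom N2$ positions for the pair and $O((\epsilon/s)^q)$ choices of $(b,i)$. The total contribution is at most a constant times
\[
\sum_{N\ge2}\frac{N^2c^N}{N!}\sum_sM^2s^qr^q(r/s)^{4\alpha}
\ls\rho^{q+4\alpha}\sum_s(s/\epsilon)^{q-4\alpha}\ls\rho^{q+4\alpha},
\]
as required.

\medskip\noindent\emph{Step 3: proof of \eqref{eq:pair}.}
Put $\eta=(r/s)^\alpha$. Since $\eta\ge\rho^\alpha\ge\epsilon^\alpha$,
\be\label{eq:eta}
\epsilon^{2\alpha}\le\eta^2,\qquad r^\alpha=\epsilon^\alpha\rho^\alpha\le\eta^2.
\ee
On $\square(b,2s)$ we have $U(t)=U_0(t)+s^k\xi_0+s^\alpha\xi_1(t_i-b_i)$, where $U_0$ is fixed and satisfies \eqref{eq:U}.
Let $F(y)=y_D-U_0(t)$. Two points over this cube with $t_i\ne t_i'$ lie on the graph of $U$ exactly when $(\xi_0,\xi_1)=X(y,y')$, where
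\[
X_1=\frac{F(y')-F(y)}{s^\alpha(t_i'-t_i)},\qquad X_0=\frac{F(y)}{s^k}-\frac{t_i-b_i}sX_1 .
\]
Put $\Psi(X)=\psi(X_0)\psi(X_1)$. Lift $dt\,dt'$ to the graph and average over $\xi_0,\xi_1$. The result has Lebesgue density
\be\label{eq:basedensity}
\frac{\Psi(X(y,y'))^4}{s^{k+\alpha}|t_i'-t_i|},
\ee
the reciprocal of the denominator being the Jacobian of $(y_D,y_D')\mapsto X$.

By (P1), both $\pi$ and $\pi^\sharp$ are carried by the pairs in $\mathcal A$ with $|y_D|\le\epsilon$ and $|y_D'-y_D|\le|t_i'-t_i|$. We consider only such pairs; for them $|y-y'|\ls|t_i-t_i'|$.
Let $\tilde y=T^{-1}y$, $\tilde y'=T^{-1}y'$, and $\tilde X=X(\tilde y,\tilde y')$. Both preimages lie over $\square(b,2s)$, because $s\ge(c_1+1)r$.
By \eqref{eq:U}, \eqref{eq:w}, and \eqref{eq:eta}, each of
\[
e^{12^q}E,\qquad J/A,\qquad\sqrt{1+|\nabla U|^2},\qquad\det\nabla T,\qquad\frac{\tilde t_i'-\tilde t_i}{t_i'-t_i}
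\]
is $1+O(\eta^2)$. Transporting \eqref{eq:basedensity} by $T$, we find that $\pi$ has density
\be\label{eq:pidensity}
\frac{e^{-12^q}\,\EE_\zeta\big[(1+O(\eta^2))\Psi(\tilde X)^4\big]}{s^{k+\alpha}|t_i'-t_i|}.
\ee

We next expand $\tilde X$.
By \eqref{eq:w}, $T^{-1}=\mathrm{id}-w+R$, where $R=w-w\circ T^{-1}$ satisfies $|R|\ls r^{1+2\alpha}$ and $|\nabla R|\ls r^{2\alpha}$.
Hence $F\circ T^{-1}=F-w_D+R_1$, where $R_1(y)=R_D(y)+U_0(t)-U_0(\tilde t)$. By \eqref{eq:U},
\[
|R_1|\ls\epsilon^\alpha r^k,\qquad|\nabla R_1|\ls r^{2\alpha}+r^{\alpha-1}r^k+\epsilon^\alpha r^\alpha\ls\epsilon^\alpha r^\alpha.
\]
Substitute this into the definition of $X$, and use $\epsilon^\alpha\le\eta$ and $|\tilde t_i-t_i|/s\ls r^\alpha$. We obtain
\[
\tilde X=X+W+O(\eta^2(1+|X|)),\qquad
W_1=-\frac{w_D(y')-w_D(y)}{s^\alpha(t_i'-t_i)},\quad W_0=-\frac{w_D(y)}{s^k}-\frac{t_i-b_i}sW_1.
\]
The part of the error proportional to $|X|$ is in fact $O(r^\alpha|X|)$, and $|W|\ls\eta$. So $\Psi(\tilde X)=0$ unless $|X|\le c$.
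Moreover $\EE_\zeta W=0$, since $W$ is linear in private $\zeta$'s, and these are symmetric.

For $|X|\le c$, Taylor's formula gives $\Psi(\tilde X)=\Psi+\nabla\Psi\cdot W+O(\eta^2)$, with $\Psi$ and $\nabla\Psi$ evaluated at $X$. Thus
\[
(1+O(\eta^2))\Psi(\tilde X)^4=\Psi^4+4\Psi^3\nabla\Psi\cdot W+O(\eta^2\Psi^2+\eta^4).
\]
The linear term has mean zero. The expectation in \eqref{eq:pidensity} is therefore $\Psi^4+O(\eta^2\Psi^2+\eta^4)$, and its square root is $\Psi^2+O(\eta^2)$.
The same holds for $\pi^\sharp$, with the same $X$. Changing variables from $(y_D,y_D')$ to $X$ gives
\[
H^2(\pi,\pi^\sharp)\ls\eta^4\int_{\square(b,s/2)}\int_{\square(t,c_1r)}\int_{|X|\le c}dX\,dt'\,dt\ls\eta^4s^qr^q.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}(b)]
Let $\Omega^0(y)=(y,0)$ and $\lambda_0=1$. Let $\Omega^1$ and $\lambda_1$ be given by Lemma~\ref{lem:conformal}. For $\theta=0,1$, put
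\[
\Xi^\theta=\frac1{\sqrt2}\Big(1,\ \frac{(\cos\phi_l,\sin\phi_l)_{l=1}^{D+1}}{\sqrt{D+1}}\Big),\qquad(\phi_l(y))_l=\frac hr\,\Omega^\theta(y/h).
\]
These maps are admissible and agree for $|y|\ge h$.

Take a smooth partition of unity on $\RR^q$ by translates of one bump at scale $\epsilon$, supported in the cubes $\square(a,\epsilon)$, $a\in\epsilon\ZZ^q$.
Sort its members into the $12^q$ residue classes modulo $12\epsilon$, and let $\upsilon_j(t)$ be the sum over the first $j$ classes.
The vector $(1-\upsilon_j)\Xi^0+\upsilon_j\Xi^1$ has first coordinate $1/\sqrt2$, so its normalization is admissible.
These normalizations lead from $\Xi^0$ to $\Xi^1$ in $12^q$ steps. Lemma~\ref{lem:key} applies to each step with $|\mathcal N|\ls(h/\epsilon)^q$. By \eqref{eq:lscales},
\be\label{eq:close}
H^2(\mathsf P_{\Xi^0},\mathsf P_{\Xi^1})\ls(\log M)^{-q/\gamma}\to0.
\ee

For $\Xi^\theta$, the covariance \eqref{eq:cov} is a multiple of the identity. By Lemma~\ref{lem:area}, $A$ does not depend on the plane, and
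\[
\frac1{A(y,P)}=g_\theta(y):=1\Big/A_0\Big(\sigma^2\Big(c_*+\frac{\lambda_\theta(y/h)^2}{2(D+1)}\Big)\Big).
\]
The function $g_0$ is constant. The function $g_1$ equals $g_0$ for $|y|\ge h$. For $|y|\le h/2$ it equals another constant, which differs from $g_0$ by $\gs\sigma^2$.
Also $|\nabla^jg_\theta|\ls\sigma^2h^{-j}=h^{\gamma-j}$ for $j\ge1$, so $g_\theta$ is bounded in $C^\gamma$.

By \eqref{eq:U} and \eqref{eq:w}, $\XX$ is the image of $\XX_0$ under a perturbation of the identity that is $O(1)$ in $C^k$ and $o(1)$ in $C^1$.
The probability measure $\nu/|\nu|$ has density $g_\theta\circ T^{-1}/|\nu|$. This is bounded below, and it is bounded in $C^\gamma$ because $\gamma\le k$.
Map $\RR^D$ into $\SS^D\subset\SS^Q$ by inverse stereographic projection.
This map is conformal, so it multiplies densities by a known, smooth, positive function.
With $z\equiv1$, all the resulting distributions belong to $\mathcal P_{k,\gamma}$ for suitable fixed $\iota,\Lambda$.

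Suppose that an estimator has uniform error below $c\sigma^2$ with probability greater than $2/3$ for each of them.
We have $|\nu|\ge3/2$ and $Mh^q\to\infty$. Hence, with probability $1-o(1)$, the Poisson process has at least $M$ points, including one in $B(0,h/4)$ and one outside $B(0,2h)$.
Apply the estimator to $M$ of the points, chosen at random. Undo the conformal factor, and form the quotient of the estimated densities at those two points.
For small $c$, this quotient determines $\theta$ with error probability at most $1/3+o(1)$ under each hypothesis.
This contradicts \eqref{eq:close}. Since $\sigma^2=M^{-\kappa_2}/\log M$, the proof is complete.
\end{proof}

\subsection{Intrinsic smoothness}

\begin{proof}[Proof of Theorem~\ref{theo:intrinsic}]
Choose $r$ and $h$ so that $1/r$ is an even integer and $r^{2\alpha}=h^\gamma\sim c_2M^{-\kappa_3}$, with $c_2$ a small constant.
Then $r\le h$, and both $M^2h^qr^q$ and $Mr^q$ are as small as we wish.

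The functions $e_I(\cdot/r)$ of Lemma~\ref{lem:frame} on $\RR^q$ induce a finite system on the torus $\RR^q/\ZZ^q$, again divided into $4^q$ classes with disjoint supports.
Let $Y_0$ be the standard isometric embedding of this torus in $\RR^{2q}$.
Fix $\chi\in C_c^\infty(B(0,1))$ with $\nabla\chi(0)\ne0$, and let the $\xi_I$ be independent and uniform on $[0,2\pi]$. For $\theta=0,1$, define
\[
Y(t)=\Big(Y_0(t),\ \Big(r^k\sum_{I\in\mathcal I}e_I(t/r)\,e^{\mathrm i(\xi_I+\theta(h/r)\chi(t/h))}\Big)_{\mathcal I}\Big),
\]
with one complex coordinate for each class $\mathcal I$. By Lemma~\ref{lem:frame}, the induced metric is
\[
\mathbf g=(1+c_*r^{2\alpha})|dt|^2+\theta h^\gamma(\nabla\chi(t/h)\cdot dt)^2,
\]
whatever the phases.
For uniform $t$, the law of $Y(t)-Y(0)$ has density $f_0=(\det\mathbf g)^{-1/2}$. The two values of $f_0(0)$ differ by $\gs h^\gamma$.

We check that these laws belong to $\Sigma_{k,\gamma}$.
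The map $Y$ is smooth, uniformly bi-Lipschitz, and bounded in $C^k$ with $k\ge2$.
Hence $\operatorname{dist}(y'-y,\TT_y)\ls|y'-y|^2$ on its image, and the reach is bounded below by \cite[Theorem 4.18]{Federer}.
The Christoffel symbols of $\mathbf g$ have derivatives of order $j$ of size $O(h^{\gamma-1-j})$.
Let $\varepsilon_t(v)$ be the exponential map in the coordinates of the torus. We claim that, for bounded $v$ and each fixed $j$,
\be\label{eq:exp}
|\nabla_v^j(\varepsilon_t(v)-t-v)|\ls h^{\gamma-1-j}.
\ee
Since $\gamma\ge2$, the linearized geodesic equation has bounded coefficients. Gronwall's inequality gives the claim for $j\le1$, for both position and velocity and for all times in $[0,1]$.
For $j\ge2$, assume it for lower orders, so that the derivatives of the flow of order $1\le i<j$ are $O(h^{1-i})$.
Differentiating the equation $j$ times produces forcing terms of size $h^{\gamma-1-p}\prod_{l=1}^ph^{1-j_l}=h^{\gamma-1-j}$, where $j_1+\dots+j_p=j$.
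Gronwall's inequality again gives \eqref{eq:exp}.

Thus $\varepsilon_t$ is bounded in $C^{\gamma-1}\subset C^k$, and $Y\circ\varepsilon_t$ is bounded in $C^k$.
The chain rule and \eqref{eq:exp} also give $|\nabla^j(f_0\circ\varepsilon_t)|\ls h^{\gamma-j}$ for $j\ge1$, so $f_0\circ\varepsilon_t$ is bounded in $C^\gamma$.

Finally, let $t_0=0$ and let $t_1,\dots,t_M$ be independent and uniform.
Outside an event of probability $O(M^2h^qr^q+Mr^q)$, no support of a function $e_I(\cdot/r)$ that meets $B(0,h)$ contains two of these points.
Given such points, every phase shift caused by $\theta$ can be absorbed in its own uniform variable $\xi_I$.
The law of $(Y(t_j))_{j=0}^M$ is then the same for both values of $\theta$.
For small $c_2$, no test has both error probabilities below $1/3$, and the theorem follows.
\end{proof}

\section{Conclusions}

We have found the optimal exponent for uniform approximation of $ff_0$ on an unknown $C^k$ manifold, for all $k>1$ and $\gamma\le k$.
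When $\gamma\le\min(k,2k-2)$, it is attained by the kernel sum of Mhaskar and O'Dowd, with no manifold learning.
In the remaining range, our construction uses rough tangent planes and close pairs. For sufficiently rough manifolds, no method retains the classical exponent.

The following questions are not settled here.
\begin{itemize}
\item What is the exact power of the logarithm when $\kappa_2<\kappa_1$?
\item Can $\kappa_2$ be attained without estimating tangent planes, or without knowing $k$ and $\gamma$?
\item What is the exact exponent on $\Sigma_{k,\gamma}$ when $\gamma>k$? We do not claim that $\kappa_3$ is sharp.
\end{itemize}

\appendix
\section{Appendix: three constructions}

\begin{lemma}\label{lem:frame}
For each $d\ge1$ there are $c_*>0$ and a family $\{e_I\}$ on $\RR^d$, consisting of the integer translates of finitely many functions in $C_c^\infty((-1,1)^d)$, such that
\[
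\sum_Ie_I^2=1,\qquad\sum_Ie_I\nabla e_I=0,\qquad\sum_I\nabla e_I\nabla e_I^T=c_*I.
\]
The family splits into $4^d$ classes, each invariant under $2\ZZ^d$ and consisting of functions with disjoint supports.
\end{lemma}

\begin{proof}
For $d=1$, take $\chi\in C_c^\infty((-1,1))$ with $\sum_j\chi(x-j)^2=1$, and take $c_*>\max_x\sum_j\chi'(x-j)^2$.
Let $\vartheta$ be a primitive of the periodic function $(c_*-\sum_j\chi'(x-j)^2)^{1/2}$.
The integer translates of $\chi\cos\vartheta$ and $\chi\sin\vartheta$ satisfy the identities. Classify them by type and by the parity of the translation.
For $d>1$, take tensor products.
\end{proof}

\begin{lemma}\label{lem:conformal}
There are smooth maps $\Omega^1:\RR^D\to\RR^{D+1}$ and $\lambda_1:\RR^D\to[1,\infty)$ with $(\nabla\Omega^1)^T\nabla\Omega^1=\lambda_1^2I$, such that $\Omega^1(y)=(y,0)$ for $|y|\ge1$, and $\lambda_1$ is a constant greater than $1$ for $|y|\le1/2$.
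\end{lemma}

\begin{proof}
Take a nonzero $\vartheta\in C_c^\infty((1/2,1))$ with values in $[0,1]$, and put
\[
\lambda(\varrho)=\exp\int_\varrho^\infty\frac{1-\cos\vartheta(x)}x\,dx,\qquad
\Omega^1(y)=\Big(\lambda(|y|)\,y,\ \int_{|y|}^\infty\lambda\sin\vartheta\,dx\Big).
\]
Since $(\varrho\lambda)'=\lambda\cos\vartheta$, radial and tangential vectors are both stretched by $\lambda_1(y)=\lambda(|y|)$, and their images are orthogonal.
\end{proof}

\begin{lemma}\label{lem:area}
Let $\mathcal J(B)=\det(B^TB)^{1/2}$ for $(q+1)\times q$ matrices $B$.
Let $B_0$ have orthonormal columns, and let $Z$ have independent standard Gaussian entries.
Then $A_0(v)=\EE\mathcal J(B_0+\sqrt vZ)$ does not depend on $B_0$ and is smooth on $[0,1]$. Moreover, $A_0(0)=1$ and $A_0'(0)=q/2$.
\end{lemma}

\begin{proof}
By rotation invariance, we may take $B_0$ to be the identity matrix followed by a zero row.
The function $A_0$ is the heat evolution, evaluated at $B_0$, of a function of polynomial growth that is smooth near $B_0$.
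It is therefore smooth up to $v=0$, and $A_0'(0)$ is half the Laplacian of $\mathcal J$ at $B_0$.
Adding a small $x$ to one entry in the first $q$ rows gives $\mathcal J=1$ or $\mathcal J=1+x$. Adding it to one of the $q$ entries in the last row gives $\mathcal J=\sqrt{1+x^2}$.
The Laplacian is thus $q$.
\end{proof}

\end{document}
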